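# Eigenvector Smoothing Below the Detection Threshold with Application to Multilayer-Dynamic Network Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilayer-dynamic networks are often clustered by computing the leading eigenspace of each network and then smoothing the projection matrices, as in PisCES and MuDySC. A basic question is whether this can reveal communities that no single network reveals. We answer it for two-community block models in which each of $N$ networks on $n$ nodes has signal strength $\theta$ below the Kesten–Stigum threshold $\theta=1$. We prove that the Laplacian eigenvectors are, in operator norm, a Gaussian sample with a covariance spike of size $c=(1-\theta)^{-2}-1$. Consequently, strongly smoothed MuDySC has a sharp phase transition at $N=n/c^2$, and we find its exact limiting misclassification rate, also when the communities drift. No stable way of combining the eigenvectors has a lower threshold, and every choice of tuning parameters fails when $N=o(n)$. The results hold for average degrees as small as $n^{\varepsilon}$.

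## 1 Introduction

Relational data, such as trade flows recorded for many products and years, consist of many networks on one set of nodes. Each network may carry little information about the communities. The reason for analyzing the networks jointly is to accumulate this weak evidence.

Community detection in one network is well understood; see Abbe (2018). Two approaches are common for several networks. One works directly with the adjacency matrices, and has been studied by Pensky and Zhang (2019), Lei and Lin (2023) and Gong et al. (2026), among others. The other first reduces each network to its leading eigenspace. It includes the aggregate spectral kernel (see Paul and Chen, 2020), multiple adjacency spectral embedding (Arroyo et al., 2021) and PisCES (Liu et al., 2018). Huang et al. (2026) proposed MuDySC, which smooths the eigenspaces over both layers and time. They proved convergence of its algorithm and observed in simulations that the error falls as layers are added, but gave no statistical guarantee.

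The available theory for the second approach needs informative individual eigenspaces. This is true of the perturbation analyses of Fan et al. (2019), Arroyo et al. (2021) and Agterberg et al. (2025). Baharav et al. (2025) found the exact performance of stacked singular vectors for a fixed number of matrices, and it is zero when all of them are subcritical. Paul and Chen (2020) observed numerically that the aggregate spectral kernel performs poorly on sparse layers. These results do not say whether enough individually undetectable networks make the method work, or how many are enough.

We settle this question for two communities. The contributions are the following.

- First, we show that the eigenvector of one undetectable network is worth exactly one observation from a spiked Gaussian distribution (Theorem 1). Labels, densities and signal strengths may differ between networks.
- Second, we derive the threshold and the limiting misclassification rate of strongly smoothed MuDySC, and hence of the aggregate spectral kernel (Theorem 2). With common labels and signal strength, the method is consistent when $N/n\to\infty$, although no estimator beats guessing on any one network.
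- Third, we show that the threshold is optimal, including its constant, among all stable functions of the eigenvectors. When $N=o(n)$, MuDySC fails however it is tuned (Theorem 3).

Several earlier ideas enter the proofs. Bloemendal et al. (2016) found that non-outlier eigenvectors of sample covariance matrices lean towards a subcritical spike, with a Gaussian overlap. He et al. (2025) proved normality of edge eigenvectors for sparse adjacency matrices without communities. Neither result covers the normalized Laplacian of a block model, and we take a different route, through the posterior distribution of the labels. For the Sherrington–Kirkpatrick model, El Alaoui and Gaitonde (2024) and Brennecke et al. (2022) related the spin covariance to a resolvent. We prove an analogue for all moments along the data-dependent eigenvector. It uses the graph expansion of Aizenman et al. (1987), the Bethe Hessian of Saade et al. (2014), the trace method for graph matrices (Ahn et al., 2016) and color coding (Alon et al., 1995). The idea that approximate eigenvectors must look Gaussian appears, for regular graphs, in Backhausz and Szegedy (2019).

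Section 2 states the model and the results, Section 3 applies them to drifting communities, and Section 4 concludes. The proofs are in the Appendix.

## 2 Spectral clustering for weak multilayer-dynamic networks

### 2.1 Model and method

There are $M$ layers, $T$ time points and $n$ nodes. We index the $N=MT$ networks by $i=(m,t)$. Network $i$ has labels $z_i\in\{\pm1\}^n$, regarded as fixed unless stated otherwise. Its adjacency matrix $A_i$ is symmetric with zero diagonal. All edges are independent, with

$$\mathbb P([A_i]_{jk}=1)=p_i+\theta_i\sqrt{p_i(1-p_i)/n}\;z_{ij}z_{ik},\qquad j<k .$$

When $|\theta_i|<1$, no estimator based on $A_i$ beats random guessing (Deshpande et al., 2017). Put

$$e=\mathbf 1/\sqrt n,\quad Q=I-ee^\top,\quad \nu_i=e^\top z_i,\quad u_i=\frac{Qz_i}{\|Qz_i\|},\quad c_i=\frac1{(1-\theta_i)^2}-1 .$$

Here $\|\cdot\|$ is the Euclidean or operator norm. We write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Throughout, $n\to\infty$, and there are constants $\varepsilon>0$, $\theta_*<1$ and $C_0$ with

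$$n^{\varepsilon-1}\le p_i\le\tfrac12,\qquad |\theta_i|\le\theta_*,\qquad |\nu_i|\le C_0\sqrt{\log n},\qquad N\le n^{C_0}. \tag{1}$$

Let $L_i=D_i^{-1/2}A_iD_i^{-1/2}$, where $D_i$ is the degree matrix. Let $\phi_i\propto D_i^{1/2}\mathbf 1$ and $v_i$ be unit eigenvectors for its two largest eigenvalues. The sign of $v_i$, and any tie, is resolved uniformly at random. Set $U_i=\phi_i\phi_i^\top+v_iv_i^\top$. MuDySC minimizes

$$\sum_{m,t}\|U_{m,t}-\overline U_{m,t}\|_F^2+\alpha\sum_{m}\sum_{t<T}\|\overline U_{m,t}-\overline U_{m,t+1}\|_F^2+\frac{\beta}{M-1}\sum_t\sum_{m<m'}\|\overline U_{m,t}-\overline U_{m',t}\|_F^2 \tag{2}$$

over rank-two projections $\overline U_{m,t}$. PisCES is the case $M=1$, without the last term.

Let $\Pi_2$ denote the projection onto the two leading eigenvectors. The update of Huang et al. (2026) replaces $\overline U_i$ by $\Pi_2(U_i+\sum_{i'}\omega_{ii'}\overline U_{i'})$, where $\omega_{ii'}$ is the weight of the pair $i,i'$ in (2).

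We take a unit vector $x_i\perp e$ in the range of $\overline U_i$ and estimate the labels by $\hat z_i=\operatorname{sign}(x_i)$. The misclassification rate $\operatorname{err}(\hat z,z)$ is the fraction of wrong labels, minimized over a global sign.

### 2.2 Gaussian equivalence

Let $V=Q[v_1,\dots,v_N]$ be the matrix of centered eigenvectors.

**Theorem 1 (Gaussian equivalence).** *Under (1), the networks can be coupled with a matrix $Y=[y_1,\dots,y_N]$ whose columns are independent, with*

$$y_i\sim\mathcal N\big(0,\ n^{-1}(Q+c_iu_iu_i^\top)\big),$$

*so that $\|V-Y\|=o_P(1+\sqrt{N/n})$.*

*Proof sketch of Theorem 1.* Near-maximality of the Rayleigh quotient forces the entries of $v_i$ to have a Gaussian histogram. Exchangeability then couples $v_i$ to a Gaussian vector, except in the directions $e$ and $u_i$. The component along $u_i$ is found by treating the labels as random given the network. Multiplication by the Bethe Hessian then gives an approximate Gaussian integration by parts formula. See Appendix A.

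### 2.3 Phase transition analysis

The labels and signal strengths enter through the matrix

$$\Gamma=\frac1N\sum_{i}c_iu_iu_i^\top .$$

Let $u$ be its leading unit eigenvector, and let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Threshold and exact error).** *Assume (1), and suppose that*

$$N/n\to\kappa\in(0,\infty],\qquad \lambda_1(\Gamma)\to c>0,\qquad \limsup\lambda_2(\Gamma)<c,\qquad \min(\alpha/T^2,\beta)/N\to\infty .$$

*Let $(\overline U_i)$ be any feasible array at which (2) is no larger than at the constant array $\Pi_2(\sum_iU_i)$. The following hold for any sequence $i=i(n)$.*

*(a) In probability,*

$$(x_i^\top u)^2\to R:=\frac{(\kappa c^2-1)_+}{\kappa c^2+c},$$

*where $R=1$ if $\kappa=\infty$.*

*(b) If $\kappa<\infty$, then $\operatorname{err}(\hat z_i,z_i)=\min(E_i,1-E_i)+o_P(1)$, where*

$$E_i=\frac1n\sum_{j=1}^n\Phi\big(-\xi\sqrt n\,[u]_j\,z_{ij}\big),\qquad \xi=\sqrt{\frac{(\kappa c^2-1)_+}{1+c}} .$$

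In particular, suppose that all networks share the labels $z$ and a strength $\theta\in(0,1)$. Then $c=(1-\theta)^{-2}-1$ and

$$\operatorname{err}(\hat z_i,z)\to\Phi\Big(-(1-\theta)\sqrt{(\kappa c^2-1)_+}\Big). \tag{3}$$

The transition therefore occurs at

$$N_*=\frac{n}{c^2}=\frac{(1-\theta)^4}{\theta^2(2-\theta)^2}\,n .$$

**Remark 1.** Theorem 2 covers every global minimizer of (2). It covers the constant array itself, which is the aggregate spectral kernel estimator. It also covers all iterates obtained from that array by updating one matrix at a time, since these updates do not increase (2).

**Remark 2.** Some strong smoothing is necessary. Suppose that the labels are common and that $2\alpha+\beta<1$ is fixed. This includes the whole range of the global convergence theorem of Huang et al. (2026). At a fixed point, the matrix inside $\Pi_2$ dominates $U_i$, so its two leading eigenvalues are at least one. Hence

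$$\|\overline U_iu\|\le\|U_iu\|+\sum_{i'}\omega_{ii'}\|\overline U_{i'}u\| .$$

The matrix $(\omega_{ii'})$ has norm at most $2\alpha+\beta$, and $\mathbb E\|U_iu\|^2=O(1/n)$ by Lemmas A1 and A2. Thus $N^{-1}\sum_i\|\overline U_iu\|^2=O_P(1/n)$, even when $N\gg n$.

### 2.4 Optimality

Let $\mathcal V$ be the span of $e$ and all the $\phi_i$ and $v_i$. Call a random rank-two projection *eigenvector-based* if its law given the networks and labels is invariant under all orthogonal maps that fix $\mathcal V$ pointwise.

Every iterate of MuDySC started from $(U_i)$ or from $\Pi_2(\sum_iU_i)$ has this property, because its range lies in $\mathcal V$. So does every global minimizer, if ties are broken by a uniform rotation of $\mathcal V^\perp$. The tuning parameters, and any grouping of layers, may depend arbitrarily on the raw networks.

**Theorem 3 (Lower bounds).**

*(a) Let the networks share $\theta\in(0,1)$ and labels $z$ drawn uniformly from $\{\pm1\}^n$, with $p_i$ as in (1). Let $N/n\to\kappa<\infty$ and $c=(1-\theta)^{-2}-1$.*

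*If $\kappa c^2<1$, there is a random matrix $E$ with $\|E\|=o_P(1)$ such that every estimator $\hat z$ satisfies $\operatorname{err}(\hat z(V+E),z)\to1/2$ in probability.*

*If $\kappa c^2>1$, then for every random $E$ with $\|E\|=o_P(1)$, the signs of the leading left singular vector of $V+E$ attain the error (3).*

*(b) Assume (1), $\sum_i\nu_i^2=O(N)$ and $N=o(n)$. Take an orthonormal basis of the range of an eigenvector-based projection, and split its $n$ rows by any line in the plane, as $K$-means with two clusters does. For any $i=i(n)$, the resulting labels satisfy $\operatorname{err}(\hat z,z_i)\to1/2$ in probability.*

**Remark 3.** In both halves of part (a), $E$ may depend on the labels and the networks. Thus $N_*$ is the exact threshold for methods that tolerate a vanishing operator-norm perturbation of $V$, whatever their running time. Part (b) assumes no stability.

## 3 Application to drifting communities

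Consider the two-community version of the label dynamics simulated by Huang et al. (2026). All layers start from the same balanced labels $z$. At each step, independently in each layer, each node redraws its label uniformly with probability $r$. Let $\theta\in(0,1)$, $r$ and $T$ be fixed, let $MT/n\to\kappa\in(0,\infty)$, and put $\rho_t=(1-r)^{t-1}$.

The balance condition in (1) holds with probability tending to one. The vectors $(z_{m,t}-\rho_tz)/\sqrt n$ are independent across layers and have independent centered coordinates. A second moment bound in Frobenius norm therefore gives $\Gamma=c\,zz^\top/n+o_P(1)$, where

$$c=\Big(\frac1{(1-\theta)^2}-1\Big)\frac1T\sum_{t=1}^T\rho_t^2 .$$

Applying Theorem 2 conditionally on the labels gives the whole error curve:

$$\operatorname{err}(\hat z_{m,t},z_{m,t})\to\tfrac12-\rho_t\big(\Phi(\xi)-\tfrac12\big).$$

For $r=0$ and equal densities, we can compare with adding the adjacency matrices. Their sum has signal strength $\theta\sqrt N$, so the usual spiked matrix transition occurs at $N\theta^2=1$.

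| $\theta$ | Networks needed when adding adjacency matrices | Threshold $N_*$ for eigenvectors |
|---|---|---|
| $1/4$ | $17$ | $81n/49$ |
| $1/2$ | $5$ | $n/9$ |
| $3/4$ | $2$ | $n/225$ |

Reducing weak networks to their eigenvectors thus costs a factor of order $n$. It does protect against cancellation. If half of the networks have strength $\theta$ and half have strength $-\theta$, the expected sum of adjacency matrices has no community structure. Theorem 2 still applies, with $c=(1+\theta^2)/(1-\theta^2)^2-1>0$.

## 4 Conclusion

Eigenvector smoothing can recover communities that are undetectable in every single network. Under strong smoothing it begins to do so at $n/c^2$ networks, its error has a closed form, and no stable use of the same eigenvectors begins earlier.

Our proofs are limited to two nearly balanced communities and polynomially growing degrees. For unperturbed MuDySC with intermediate tuning parameters, we prove the necessary order $n$ but not the constant.

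# Appendix

Appendices A, B and C prove Theorems 1, 2 and 3. Cited tools are collected in Appendix A.4.

An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. We write $X\approx X'$ if $\|X-X'\|\le n^{-\eta}$ with overwhelming probability for some $\eta>0$. We write $X\lessapprox X'$ for the one-sided version. All estimates are uniform over networks satisfying (1). Quantities that are undefined on a negligible event are defined there in any permutation-equivariant way.

## A Proof of Theorem 1

Consider one network and drop the index $i$. Put

$$d=np,\qquad \omega=\sqrt{d(1-p)},\qquad H=\frac{A-d\,ee^\top+pI}{\omega},\qquad w=\frac{Q\phi}{\|Q\phi\|}.$$

Let $P_z$ be the projection onto $\{e,z\}^\perp$, and let $\mathfrak S$ be the group of permutations preserving $z$. For $n\times2$ matrices, set $\operatorname{dist}(X,X')=\min_{\pi\in\mathfrak S}\|X-\pi X'\|_F$. A *Gaussian matrix* has independent $\mathcal N(0,1/n)$ entries.

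**Lemma A1.** *We have $\|H\|\approx2$, $Hv\approx2v$, $\phi\approx e$ and $\|v\|_\infty\approx0$. Moreover, $\operatorname{dist}([v,w],G)\approx0$ for an independent $n\times2$ Gaussian matrix $G$.*

**Lemma A2.** *Each moment of $\sqrt n\,u^\top v$ differs by $o(1)$ from that of $\mathcal N(0,(1-\theta)^{-2})$. Moreover, $n\,\mathbb E(u^\top w)^2\le C(1+\nu^2)$.*

*Proof of Theorem 1.* Choose $\pi$ uniformly among the minimizers in $\operatorname{dist}([v,w],G)$, and write $[g,g']=\pi G$. Given the $\mathfrak S$-orbits of $[v,w]$ and $G$, the law of $\pi G$ is $\mathfrak S$-invariant, so it is uniform on the orbit of $G$. Hence $[g,g']$ is a Gaussian matrix independent of the orbit of $[v,w]$. In particular, it is independent of $u^\top v$.

Let $\epsilon=P_z(v-g)$, set to zero if its norm exceeds $n^{-\eta}$. By Lemma A1, this truncation has no effect with overwhelming probability. By invariance, $\mathbb E\epsilon\epsilon^\top$ is scalar on the zero-sum vectors of each community and vanishes on their orthogonal complement. Its norm is therefore at most $3n^{-1-2\eta}$.

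Carry out this construction independently for each network. The matrix Chernoff inequality gives

$$\mathbb E\|[\epsilon_1,\dots,\epsilon_N]\|^2\le Cn^{-2\eta}(N/n+\log n). \tag{A1}$$

By Lemma A2 and quantile coupling, there are $a_i\sim\mathcal N(0,(1+c_i)/n)$, independent of $g_i$, with $\mathbb E(a_i-u_i^\top v_i)^2=o(1/n)$. Then $y_i=P_{z_i}g_i+a_iu_i$ has the required law. The columns of $V-Y$ are $\epsilon_i+(u_i^\top v_i-a_i)u_i$, and the second terms have total squared norm $o_P(N/n)$. With (A1), this proves the theorem. $\square$

The bound (A1) also applies to $P_z(w-g')$. Bounding the components along $e$ and $u_i$ in Frobenius norm, we obtain for later use

$$\big\|[V,w_1,\dots,w_N]-[g_1,\dots,g_N,g_1',\dots,g_N']\big\|^2=o_P(1)+O_P\Big(\frac1n\sum_i(1+\nu_i^2)\Big). \tag{A2}$$

### A.1 Proof of Lemma A1

*Step 1: the spectral edge.* Let $W=H-\mathbb EH$, where $\mathbb EH=\theta(zz^\top-I)/n$. Above the diagonal, the entries of $W$ are independent and $O(d^{-1/2})$, with variances $(1+O(d^{-1/2}))/n$. The Gaussian matrix with the same variances can thus be coupled, up to $\approx$, with a GOE matrix $\widetilde W$ of off-diagonal variance $1/n$.

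For unit vectors $x,y$, we have $\operatorname{Var}(x^\top\widetilde Wx-y^\top\widetilde Wy)\le4\|x-y\|^2/n$. The Sudakov–Fernique inequality therefore compares $x^\top\widetilde Wx$ with $2g^\top x$, where $g\sim\mathcal N(0,I/n)$. For a projection $P$ of rank $s$, it gives

$$\mathbb E\lambda_1(\widetilde W+P)\le2\,\mathbb E\|Pg\|+\mathbb E\max_t\big(2t\|g\|+1-t^2\big)\le2+2\sqrt{s/n}.$$

By Lemma A4,

$$\lambda_1(\pm W+P)\lessapprox2+2\sqrt{s/n},\qquad\lambda_1(P_zWP_z)\approx2, \tag{A3}$$

and the same bounds hold in expectation. Taking $P=zz^\top/n$ shows that $\|H\|\approx2$.

*Step 2: the Laplacian.* With overwhelming probability all degrees are $d(1+O(\delta))$, where $\delta=d^{-1/2}\log n$. Put $\Lambda=\sqrt d\,D^{-1/2}$. Then

$$\frac d\omega L=\Lambda H\Lambda+\frac d\omega(\Lambda e)(\Lambda e)^\top-\frac p\omega\Lambda^2 .$$

Both $\phi$ and $\Lambda e$ equal $e+O(\delta)$. Hence $(d/\omega)x^\top Lx\approx x^\top Hx$ uniformly over unit vectors $x\perp\phi$.

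The vector $v$ maximizes the left side, so (A3) gives $v^\top Hv\approx2$. Since $\|H\|\approx2$, also $Hv\approx2v$. Furthermore,

$$v^\top Hv+(1-\theta)(z^\top v)^2/n\approx v^\top(W+zz^\top/n)v\lessapprox2 .$$

It follows that $(z^\top v)^2/n\approx0$ and $v^\top Wv\approx2$.

Expanding the square roots of the degrees gives $Q\Lambda^{-1}e=(\omega/2d)QHe+O(\delta^2)$. The Bernstein and Talagrand inequalities give $QHe\approx We$ and $\|We\|\approx1$, and also $\|We\|_\infty\le n^{-1/2}\log n$ with overwhelming probability. Thus $w\approx We$.

*Step 3: removing large coordinates.* Let $\zeta=\varepsilon/20$. We show that $v\approx x$ for some $x$ with $\|x\|_\infty^2\le n^{\zeta-1}$.

Suppose that $v\approx x$, $\|x\|\le1$ and $\|x\|_\infty^2\le b$, for a deterministic $b\in[n^{\zeta-1},1]$. This holds initially with $b=1$. Let $s=\lceil n^{\zeta/2}/b\rceil\le2n^{1-\zeta/2}$. Let $\tau=n^{-\eta}$, with $\eta\le\zeta/8$ so small that $\tau$ dominates $\sqrt{s/n}$ and all previous errors. For a set $S$ of $s$ nodes, define

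$$f_S=\max\{y^\top Wy:\ \|y\|\le1,\ \|y\|_\infty^2\le b,\ \|y_S\|^2\ge\tau\}.$$

By (A3) with the coordinate projection onto $S$, we have $\mathbb Ef_S\le2-3\tau/4$. Each summand of $y^\top Wy$ is $O(b/\sqrt d)$, and the total variance is $O(1/n)$. Lemma A5 gives

$$\mathbb P(f_S>2-\tau/2)\le\exp\{-\tau^2\min(n,\sqrt d/b)/C\}\le\exp\{-n^{3\zeta/4}/(Cb)\}.$$

There are at most $\exp\{2n^{\zeta/2}b^{-1}\log n\}$ sets $S$. So, with overwhelming probability, $f_S\le2-\tau/2$ for all of them.

Since $x^\top Wx\approx2$, the $s$ largest coordinates of $x$ have squared norm below $\tau$. Setting them to zero preserves $v\approx x$ and replaces $b$ by $bn^{-\zeta/2}$. At most $\lceil2/\zeta\rceil$ repetitions prove the claim.

*Step 4: the Gaussian profile.* Let $\Delta(X)=\mathbb E_G\operatorname{dist}(X,G)$, a 1-Lipschitz function of $X$. The empirical Wasserstein bound, applied within each community, gives $\mathbb E\Delta(G)=O(n^{-1/4})$.

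Take a new $\tau=n^{-\eta}$ with $\eta$ sufficiently small. Let $\mathcal C$ be the set of pairs of unit vectors $[x,y]$ with

$$x\perp e,\qquad\|x\|_\infty,\|y\|_\infty\le3n^{(\zeta-1)/2},\qquad\Delta([x,y])\ge\tau .$$

If $\mathcal C$ is nonempty, put $F(W)=\max_{\mathcal C}(x^\top Wx+2y^\top We)$.

Replace $\mathcal C$ by an $n^{-2}$-net, of size $\exp(O(n\log n))$. Then replace the maximum by a log-sum-exp at inverse temperature $n^{1+\zeta}$. The error is $O(n^{-\zeta}\log n)$. Each $W_{jk}$ has coefficient $O(n^{\zeta-1})$, so the third derivatives are $O(n^{5\zeta-1})$. Also $\sum_{j<k}\mathbb E|W_{jk}|^3=O(n/\sqrt d)$. Lindeberg's replacement of the entries by Gaussians therefore costs $O(n^{5\zeta}/\sqrt d)$, and $\mathbb EF(W)\approx\mathbb EF(\widetilde W)$.

The matrix $Q\widetilde WQ$ is independent of $\widetilde We$, and $\widetilde We\approx g'$ for a vector $g'\sim\mathcal N(0,I/n)$. Apply Sudakov–Fernique conditionally on $g'$. With $G=[g,g']$,

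$$\mathbb EF(\widetilde W)\lessapprox\mathbb E\max_{\mathcal C}\big(2g^\top x+2g'^\top y\big)=4-\mathbb E\min_{\mathcal C}\|[x,y]-G\|_F^2\le4-\mathbb E(\tau-\Delta(G))_+^2\le4-\tau^2/4 .$$

The function $F$ is convex and Lipschitz, so $F(W)\approx\mathbb EF(W)$.

Now take the vector from Step 3, project it by $Q$, and pair it with $We$. After normalization, this pair satisfies the first two conditions defining $\mathcal C$ and has value $\approx4$. It must violate the third condition. Hence $\Delta([v,w])\approx0$, and Gaussian concentration in $G$ completes the proof. $\square$

### A.2 Proof of Lemma A2

A graph $\gamma$ on the $n$ nodes is identified with its edge set, and $\partial\gamma$ is its set of odd-degree nodes. We write $+$ for symmetric difference of node sets, $H^\gamma=\prod_{jk\in\gamma}H_{jk}$ and $x^J=\prod_{j\in J}x_j$.

Let $\mathbb E_0$ denote expectation under the Erdős–Rényi law with edge probability $p$. Under this law the $H^\gamma$ are orthogonal, with $\mathbb E_0(H^\gamma)^2=n^{-|\gamma|}$.

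For fixed $\tau<1$ and a set $S$ of even size $s$, let $Z_s=\sum_{\partial\gamma=S}(\tau/n)^{|\gamma|}$. For every fixed $h\ge0$,

$$Z_s\le C_hn^{-h}\quad\text{for all }s\ge2h. \tag{A4}$$

Indeed, a graph with $\partial\gamma=\emptyset$ is an edge-disjoint union of cycles, so $Z_0\le\exp(\sum_\ell\tau^\ell/2\ell)$. For $s\ge2$, delete a shortest path from a fixed node of $S$ to the rest of $S$. This gives

$$Z_s\le Z_{s-2}\sum_{\ell\ge1}s(n-s)^{\ell-1}(\tau/n)^\ell\le\min(1,Cs/n)\,Z_{s-2},$$

and (A4) follows.

A *diagram* $\mathcal D$ is a graph $\gamma$ with $r$ marks placed at nodes $j_1,\dots,j_r$, not necessarily distinct. We require that every odd-degree node is marked and that no component carries exactly one mark. Its nodes are the marked nodes and the endpoints of edges. It is *even* if $\partial\gamma=j_1+\dots+j_r$. For deterministic coefficients $b(\mathcal D)$, put

$$\mathcal T(x_1,\dots,x_r)=\sum_{\mathcal D}b(\mathcal D)\,H^\gamma\prod_{a=1}^r[x_a]_{j_a}.$$

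**Lemma A3.** *Fix $r$, and take suprema over vectors of norm at most one.*

*(a) If $|b(\mathcal D)|\le\vartheta^{|\gamma|}$ for a fixed $\vartheta<1$, then $\mathbb E_0\sup\mathcal T^2\le n^{o(1)}$, uniformly in the coefficients.*

*(b) Let $b(\mathcal D)=\theta^{|\gamma|}b_0\mathbf 1\{\mathcal D\text{ even}\}$, where $b_0$ depends only on $\deg j_1$ and on which marks coincide. Suppose that $|b_0|\le1+\deg j_1$, and that $b_0=0$ unless the edges and other marks at $j_1$ number at least three. Then for each $\eta>0$ there is $\eta'>0$ with*

$$\mathbb E_0\sup_{\|x_1\|_\infty\le n^{-\eta}}|\mathcal T|=O(n^{-\eta'}).$$

Lemma A3 is proved in Appendix A.3. We now use it to prove Lemma A2.

*Step 1: an exact identity.* By equivariance, we may take $z$ uniform among the sign vectors with the given value of $\nu$. Put $t_{jk}=\theta H_{jk}$. The likelihood ratio with respect to the Erdős–Rényi law is

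$$\ell_z=\prod_{j<k}(1+t_{jk}z_jz_k)=\sum_\gamma t^\gamma z^{\partial\gamma}.$$

Write $\langle f\rangle=\mathbb E_z[\ell_zf]$, so that $\mathbb Ef=\mathbb E_0\langle f\rangle$. Define the Bethe Hessian $B$ by

$$B_{jj}=1+\sum_k\frac{t_{jk}^2}{1-t_{jk}^2},\qquad B_{jk}=-\frac{t_{jk}}{1-t_{jk}^2}\quad(j\ne k).$$

Then

$$(Bz)_j\,\ell_z=z_j\Big(1-\sum_k\frac{t_{jk}z_jz_k}{1+t_{jk}z_jz_k}\Big)\ell_z=z_j\sum_\gamma(1-\deg_\gamma j)\,t^\gamma z^{\partial\gamma}.$$

Let $m_s=\mathbb E_zz^S$ for $|S|=s$. For every node $j$ and node set $J$, it follows that

$$\langle(Bz)_jz^J\rangle-\mathbf 1_{j\in J}\langle z^{J\setminus j}\rangle=\sum_Sm_{|S|}\sum_{\partial\gamma=j+J+S}(\mathbf 1_{j\notin J}-\deg_\gamma j)\,t^\gamma. \tag{A5}$$

We need two bounds on $m_s$. The recursion $\sqrt n\,\nu\,m_s=sm_{s-1}+(n-s)m_{s+1}$ gives $|m_s|\le C_s(n^{-1}\log n)^{s/2}$. By Parseval's identity, $\sum_Sm_{|S|}^2$ is the reciprocal of the probability that a uniform sign vector has the given $\nu$. By (1), this is at most $n^C$.

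*Step 2: the test vectors.* On the event that the degrees concentrate, $\sum_kt_{jk}^2\approx\theta^2$ and $\sum_k|t_{jk}|^3\approx0$ for every $j$. Hence $B\approx(1+\theta^2)I-\theta H$. By Lemma A1, $B^{-1}$ is bounded and $Bv\approx(1-\theta)^2v$.

Put $\mu=(1-\theta)^{-2}$, $x=Qv$, $y=B^{-1}x$ and $a=z^\top x=y^\top Bz$. Since $v\perp\phi\approx e$, we have $x\approx v$ and $y\approx\mu v$. Thus

$$\|x\|\approx1,\qquad x^\top y\approx\mu,\qquad\|x\|_\infty\approx0,\qquad\|y\|_\infty\approx0,\qquad e^\top y\approx0. \tag{A6}$$

These estimates and $\|y\|\le C$ define an overwhelming event that depends only on $(A,v)$. We set $x=y=0$ outside it.

*Step 3: integration by parts.* Fix an odd $k$. Let $\sigma_k=\sum_{|J|=k}x^Jz^J$, and let $\sigma_k^{(j)}$ be the same sum with node $j$ omitted. Multiply (A5) by $y_jx^J$ and sum over $j$ and $|J|=k$. We claim that the right side tends to zero in $L^1(\mathbb E_0)$, so that

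$$\mathbb E\Big[a\sigma_k-\sum_jy_jx_j\sigma^{(j)}_{k-1}\Big]\to0. \tag{A7}$$

First consider the terms with $|S|>s_0$, as an array indexed by $(j,J)$. By orthogonality, its mean squared Frobenius norm is at most $Cn^{k+1}n^C\max_{s\ge s_0-k-1}Z_s$, for any fixed $\tau\in(\theta_*^2,1)$. By (A4), this is $o(1)$ for a large constant $s_0$.

For $|S|=s\le s_0$, the number $m_s$ is $\prod_{l\in S}e_l$ times a factor of size $O((\log n)^{s/2})$. The terms are thus even diagrams, with $y$ at $j$, with $x$ on $J$, and with $e$ on $S$. The number $h=\deg_\gamma j+\mathbf 1_{j\in J}+\mathbf 1_{j\in S}$ is odd. Terms with $h\ge3$ are negligible by Lemma A3(b).

If $h=1$, the coefficient $\mathbf 1_{j\notin J}-\deg_\gamma j$ vanishes unless $j\in S$. In that case $j$ is isolated and carries only $y$ and $e$. Removing it leaves an even diagram $\mathcal D'$, and summation over $j$ produces the factor

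$$\sum_{j\notin\mathcal D'}y_je_j=e^\top y-\sum_{j\in\mathcal D'}y_je_j .$$

The first part is negligible by (A6) and Lemma A3(a). In the second part, at least two edges or marks of $\mathcal D'$ meet $j$, as does the mark $e$. So Lemma A3(b) applies, and (A7) is proved.

*Step 4: moments.* Consider the power sums of the numbers $x_jz_j$. The first equals $a$, the second is $\approx1$, and the higher ones are $\approx0$. Let $\mathrm{He}_k$ be the monic Hermite polynomial. Newton's identities give

$$k!\,\sigma_k=\mathrm{He}_k(a)+O\big(n^{-\eta}(1+|a|)^{k-2}\big).$$

They also give $(k-1)!\,\sigma^{(j)}_{k-1}=\mathrm{He}_{k-1}(a)$ with the same error, uniformly in $j$. Since $\mathrm{He}_k'=k\,\mathrm{He}_{k-1}$, (A7) becomes

$$\mathbb E[a\,\mathrm{He}_k(a)]=\mu\,\mathbb E\,\mathrm{He}_k'(a)+o(1+\mathbb Ea^{k-1}).$$

Induction over odd $k$ gives $\mathbb Ea^{k+1}=k\mu\,\mathbb Ea^{k-1}+o(1)$. Odd moments vanish because $v$ has a random sign. Finally, $z^\top Qv=\sqrt{n-\nu^2}\,u^\top v$. This proves the first assertion.

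*Step 5: the vector $w$.* Let $f_j=\max(D_{jj},d/2)^{1/2}$. By Step 2 of Appendix A.1, with overwhelming probability $w=Qf/\|Qf\|$ and $\|Qf\|\ge\sqrt n/4$.

Changing one edge changes $u^\top f$ by $O((nd)^{-1/2})$, so $\operatorname{Var}(u^\top f)=O(1)$ by the Efron–Stein inequality. The degree laws in the two communities differ in $\sqrt n|\nu|$ Bernoulli summands, whose means differ by $O(\sqrt{p/n})$. Hence $\mathbb Ef_j$ differs between the communities by $O(|\nu|/\sqrt n)$, and $\mathbb Eu^\top f=O(|\nu|)$. The second assertion follows. $\square$

### A.3 Proof of Lemma A3

*Part (a).* By orthogonality and (A4), graphs with more than $\ell$ edges contribute at most $Cn^r\vartheta^\ell$ to the mean squared Frobenius norm of $\mathcal T$. We may therefore assume $|\gamma|\le C\log n$.

Split the sum according to the partition of the marks into components, and fix one partition. Each block has at least two marks. Divide the marks into left and right marks so that each block contains both kinds. Then $\mathcal T$ becomes a matrix $F$, with rows indexed by the positions of the left marks, and $\sup|\mathcal T|\le\|F\|$.

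For fixed $q$, expand $\mathbb E_0\operatorname{tr}(FF^\top)^q$ as a sum over $2q$ diagrams. Consecutive diagrams share their left marks or their right marks. Their union $\mathcal G$ carries $qr$ marks and has two properties:

- The $2q$ copies of each block lie in one component. Hence at most $r/2$ components are marked.
- Every unmarked node has degree at least two.

A term vanishes unless every edge of $\mathcal G$ is covered at least twice. An edge covered $h\ge2$ times contributes at most $(\vartheta^2/n)\,d^{-(h-2)/2}$. Given $\mathcal G$ and its marks, each diagram has at most $2^{r+\rho(\mathcal G)}$ possibilities, where $\rho$ is the cycle rank. Thus

$$\mathbb E_0\operatorname{tr}(FF^\top)^q\le C\sum_{\mathcal G}(\vartheta^2/n)^{|\mathcal G|}\,4^{q\rho(\mathcal G)}. \tag{A8}$$

The summand factorizes over components. Consider a component with $m$ marks and cycle rank $\rho$, other than an unmarked cycle. Suppressing its unmarked nodes of degree two leaves a multigraph with $O(m+\rho)$ nodes and edges. Each of these edges represents a path of length $O(\log n)$. There are thus at most $(\log n)^{C(m+\rho)}$ isomorphism types.

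The number of nodes of the component exceeds its number of edges by $1-\rho$. The total weight of such components is therefore at most

$$n^{1-\rho}(\log n)^{C(m+\rho)}. \tag{A9}$$

Unmarked cycles have total weight at most $4^q\sum_\ell\vartheta^{2\ell}/2\ell$. Other unmarked components have $\rho\ge2$ and total weight $o(1)$. So all collections of unmarked components together contribute a bounded factor. Hence (A8) is at most $n^{r/2+o(1)}$. Since $q$ is arbitrary, part (a) follows.

*Part (b).* Let $\delta=\eta/4$. On graphs with more than $\delta\log n$ edges, $|b(\mathcal D)|\le Cn^{-\eta''}\vartheta^{|\gamma|}$ for some $\eta''>0$ and $\vartheta<1$. These are handled by part (a). We split the remaining diagrams into two classes.

*The component of $j_1$ contains a cycle.* Repeat the trace expansion. The $2q$ copies of this component lie in one component of $\mathcal G$. If that component has cycle rank at least $r$, then (A9) gains a factor $n^{-r}$. Otherwise it contains fewer than $2^r$ cycles, so some edge is covered at least $2q/2^r$ times. This gains a factor $d^{\,1-q/2^r}$, which is at most $n^{-r}$ for a large fixed $q$. In both cases the contribution to the expected trace is at most $n^{-r/2+o(1)}$, which suffices.

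*The component of $j_1$ is a tree.* Write $j=j_1$. A *branch* is either another mark at $j$, or an edge at $j$ together with the subtree beyond it. There are at least three branches. Each carries a mark, because leaves are marked.

Let $\mathcal D_1$ be the branch containing the mark of lowest index, and let $\mathcal D_2$ be the rest of the diagram. In each part, put a new mark at $j$ in place of mark 1. Both parts are diagrams.

Fix the coincidence pattern of the marks, the degree of $j$, the set of marks in $\mathcal D_1$, and the edge counts of the two parts. There are $O(\log^2n)$ choices. The only remaining condition that involves both parts is that they share no node except $j$.

Color the nodes red or blue independently and uniformly. If the parts have $n_1$ and $n_2$ nodes other than $j$, the indicator of this condition equals

$$\mathbb E_{\rm color}\big[2^{n_1}\mathbf 1\{\mathcal D_1\setminus j\text{ is red}\}\cdot2^{n_2}\mathbf 1\{\mathcal D_2\setminus j\text{ is blue}\}\big].$$

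The sum therefore factorizes as $\mathbb E_{\rm color}\sum_j[x_1]_j\mathcal T^{(1)}_j\mathcal T^{(2)}_j$, where $\mathcal T^{(a)}_j$ sums over the choices of $\mathcal D_a$ with the new mark at $j$. Its absolute value is at most

$$\|x_1\|_\infty\,\mathbb E_{\rm color}\|\mathcal T^{(1)}\|\,\|\mathcal T^{(2)}\| .$$

Each Euclidean norm here is a supremum over a unit vector placed at the new mark. So part (a) applies for every coloring, after removing the factors $2^{n_a}$. These factors cost at most $C4^{\delta\log n}\le Cn^{2\delta}$ in total. By the Cauchy–Schwarz inequality, the expected supremum is at most $n^{-\eta+2\delta+o(1)}=n^{-\eta/2+o(1)}$. $\square$

### A.4 Auxiliary lemmas

**Lemma A4 (Edge universality; Brailovskaya and van Handel, 2024).** *Let $X$ be an $n\times n$ deterministic symmetric matrix plus a sum of independent centered symmetric matrices, each of norm at most $b$. Suppose that $\|\mathbb E(X-\mathbb EX)^2\|=O(1)$ and that $\operatorname{Var}(x^\top Xy)=O(1/n)$ uniformly over unit vectors. Let $X^G$ be jointly Gaussian with the same mean and covariance. Then*

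$$\mathbb P\big(|\lambda_1(X)-\mathbb E\lambda_1(X^G)|>C(\sqrt{t/n}+b^{1/3}t^{2/3}+bt)\big)\le n\exp(-t).$$

**Lemma A5 (Klein and Rio, 2005).** *Let $f=\sup_y\sum_aX_a(y)$, where the $X_a$ are independent centered processes on a countable set, $|X_a(y)|\le b$ and $\sum_a\operatorname{Var}X_a(y)\le\sigma^2$. Then*

$$\mathbb P(f\ge\mathbb Ef+t)\le\exp\{-t^2/(2\sigma^2+4b\,\mathbb Ef+3bt)\}.$$

**Lemma A6 (Baik and Silverstein, 2006).** *Let $\widehat S$ be the sample second moment matrix of $N$ independent $\mathcal N(0,\Sigma)$ vectors in dimension $n$, with $N/n\to\kappa\in(0,\infty)$. Suppose that all eigenvalues of $\Sigma$ equal one, apart from finitely many fixed positive values. Then $\lambda_1(\widehat S)=\psi(\lambda_1(\Sigma))+o_P(1)$, where*

$$\psi(\ell)=\begin{cases}\ell+\dfrac{\ell}{\kappa(\ell-1)},&\ell>1+\kappa^{-1/2},\\[2mm](1+\kappa^{-1/2})^2,&\text{otherwise.}\end{cases}$$

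By truncation and passage to subsequences, Lemma A6 holds whenever $\Sigma-I$ has bounded nuclear norm. It also holds for $\kappa=\infty$ with $\psi(\ell)=\ell$, since then $\|\widehat S-\Sigma\|=o_P(1)$. Note that $\psi$ is continuously differentiable.

We have also used three standard estimates.

- For the GOE, $\mathbb E\lambda_1(\widetilde W)=2+O(n^{-2/3})$ (Ledoux and Rider, 2010).
- The empirical law of $n$ standard Gaussian points in the plane has mean squared $W_2$ error $O(n^{-1/2})$ (Fournier and Guillin, 2015).
- Independent $n\times n$ matrices $0\preceq X_i\preceq bI$ satisfy $\mathbb E\|\sum X_i\|\le C(\|\sum\mathbb EX_i\|+b\log n)$ (Tropp, 2012).

The last lemma converts statements about subspaces into statements about labels.

**Lemma A7.** *Let $G$ be an $n\times m$ Gaussian matrix with $m=o(n)$, let $z$ satisfy (1), and let $\delta_n\to0$. Uniformly over $\tau\in\mathbb R$ and unit vectors $x$ within $\delta_n$ of the range of $G$,*

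$$\operatorname{err}(\operatorname{sign}(\sqrt n\,x-\tau\mathbf 1),z)=\tfrac12-o_P(1).$$

*Proof.* The singular values of $G$ are $1+o_P(1)$, so $x=Gb+o_P(1)$ for a unit vector $b$. Half-spaces of $\mathbb R^m$ have Vapnik–Chervonenkis dimension $m+1=o(n)$. Hence, in each community, the fraction of nodes with $\sqrt n(Gb)_j>\tau$ is $\Phi(-\tau)+o_P(1)$, uniformly in $b$ and $\tau$. Passing from $Gb$ to $x$ moves all but $o_P(n)$ rescaled coordinates by $o_P(1)$. Since $\Phi$ is uniformly continuous, the two communities are still split in asymptotically equal proportions. $\square$

## B Proof of Theorem 2

*Step 1: reduction to a Wishart matrix.* We show that, under a suitable coupling,

$$\frac nNVV^\top=\widehat S+o_P(1), \tag{A10}$$

where $\widehat S$ is the sample second moment matrix of $N$ independent $\mathcal N(0,Q+\Gamma)$ vectors. By Theorem 1, we may replace $V$ by $Y$. We work in $e^\perp$.

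Let $P$ project onto the $k=\lfloor\log n\rfloor$ leading eigenvectors of $N^{-1}\sum_iu_iu_i^\top$. Put $P'=Q-P$ and $r_i=P'u_i$. Then $\|N^{-1}\sum_ir_ir_i^\top\|\le1/k$, and so $P\Gamma P=\Gamma+o(1)$.

Let $c_i'=c_i/(1+c_i\|Pu_i\|^2)$, which is bounded because $c_i\ge-3/4$. Given $Py_i$, the vector $P'y_i$ has mean $c_i'(u_i^\top Py_i)r_i$ and covariance $(P'+c_i'r_ir_i^\top)/n$. We can therefore write

$$P'y_i=h_i+b_ir_i,$$

where $h_i\sim\mathcal N(0,P'/n)$ is independent of $Py_i$, and $b_i$ is centered Gaussian with variance $O(1/n)$. The matrix $(n/N)\sum_ib_i^2r_ir_i^\top$ has mean of norm $O(1/k)$ and Frobenius variance $O(1/N)$. Thus the terms $b_ir_i$ may be dropped.

Let $X=PY$. Let $X'$ be an independent matrix with $N$ independent $\mathcal N(0,(P+P\Gamma P)/n)$ columns. Since $k^2/N\to0$, both $(n/N)XX^\top$ and $(n/N)X'X'^\top$ equal $P+P\Gamma P+o_P(1)$. By polar decomposition, there is an orthogonal matrix $O$, depending only on $(X,X')$, with $\|XO-X'\|=o_P(\sqrt{N/n})$.

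The matrix $[h_1,\dots,h_N]O$ has the law of $[h_1,\dots,h_N]$ and is independent of $X'$. So $X'+[h_1,\dots,h_N]O$ has independent $\mathcal N(0,(Q+P\Gamma P)/n)$ columns. Changing the population covariance by $o(1)$ changes $\widehat S$ by $o_P(1)$, and (A10) follows.

*Step 2: the optimization problem.* Let $S=(n/N)\sum_iU_i$. By (A2), the matrices $V$ and $[w_1,\dots,w_N]$ have squared norms $O_P(Nn^{-1}\log n)$. Also $Q\phi_i\approx0$ and $e^\top v_i\approx0$. Hence

$$e^\top Se=n(1+o_P(1)),\qquad\|QSe\|=o_P(\sqrt n),\qquad QSQ=\widehat S+o_P(1).$$

Put $S'=S-See^\top S/(e^\top Se)$. Then $S'\succeq0$, $S'e=0$ and $S'=\widehat S+o_P(1)$. Moreover, $S=\Lambda ff^\top+S'$, where $f=e+o_P(1)$ is a unit vector and $\Lambda\ge e^\top Se$.

Let $X^0=\Pi_2(S)$, $\overline X=N^{-1}\sum_i\overline U_i$ and $\Delta_i=\overline U_i-\overline X$. The penalty graph is the product of a path and a complete graph. Its spectral gap is at least $\lambda=\min(\alpha/T^2,\beta)$. Comparison with the constant array gives

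$$2\sum_i\langle U_i,X^0-\overline X\rangle+\lambda\sum_i\|\Delta_i\|_F^2\le2\sum_i\langle U_i,\Delta_i\rangle\le\frac{4N}\lambda+\frac\lambda2\sum_i\|\Delta_i\|_F^2,$$

where $\langle\cdot,\cdot\rangle$ is the trace inner product. The first term is nonnegative. Therefore

$$\langle S,X^0-\overline X\rangle\le2n/\lambda=o(1),\qquad\max_i\|\Delta_i\|_F\le\sqrt{8N}/\lambda=o(n^{-1/2}).$$

Since $\langle S,X^0\rangle\ge\Lambda+\lambda_1(S')$, we obtain

$$\Lambda(1-f^\top\overline Xf)+\lambda_1(S')-\langle S',\overline X\rangle\le o(1).$$

Now $\|S'\|=O_P(1)$ and $\|S'\|_F=O_P(\sqrt n)$. Thus $e^\top\overline U_ie=1-o_P(1)$ and $\langle S',\overline U_i\rangle\ge\lambda_1(S')-o_P(1)$. It follows that $\overline U_i=ee^\top+x_ix_i^\top+o_P(1)$, and that $x=x_i$ satisfies

$$x^\top\widehat Sx\ge\lambda_1(\widehat S)-o_P(1). \tag{A11}$$

The rest of the proof uses only (A11).

*Step 3: the overlap.* For an exact leading eigenvector, the overlap formula is due to Paul (2007). A standard perturbation argument extends it to (A11).

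Fix a deterministic unit vector $y\perp e$, and let $K_s=(I+syy^\top)^{1/2}$ for small $|s|$. By (A11), $\widehat S^{1/2}x=\lambda_1(\widehat S)^{1/2}x+o_P(1)$. Hence

$$\lambda_1(K_s\widehat SK_s)=\lambda_1(\widehat S^{1/2}K_s^2\widehat S^{1/2})\ge\lambda_1(\widehat S)\big(1+s(x^\top y)^2\big)-o_P(1).$$

The matrix $K_s\widehat SK_s$ is again a Gaussian sample matrix. By the gap assumption, its largest population eigenvalue is $(1+c)(1+s(u^\top y)^2)+O(s^2)+o(1)$. Apply Lemma A6 on both sides, and then let $s\to0$ from above and from below. This gives

$$(x^\top y)^2=\frac{(1+c)\,\psi'(1+c)}{\psi(1+c)}(u^\top y)^2+o_P(1)=R\,(u^\top y)^2+o_P(1). \tag{A12}$$

Taking $y=u$ proves part (a).

*Step 4: the labels.* Now let $P$ project onto the $k$ eigenvectors of $\Gamma$ in $e^\perp$ with largest absolute eigenvalues, and put $P'=Q-P$. By (A12), if $k\to\infty$ slowly enough, then $Px=\pm\sqrt R\,u+o_P(1)$. Since $P\Gamma P=\Gamma+o(1)$, we may take $\widehat S$ to have population covariance $Q+P\Gamma P$. Its law is then invariant under rotations of the range of $P'$.

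Suppose that $\kappa c^2>1$. Interlacing, and Lemma A6 applied on $u^\perp$, show that $\lambda_1(\widehat S)-\lambda_2(\widehat S)$ is bounded away from zero in probability. By (A11), $x$ is within $o_P(1)$ of a leading eigenvector of $\widehat S$. The $P'$-component of that eigenvector has a uniform direction. Thus, up to sign,

$$x=\sqrt R\,u+\sqrt{1-R}\,g+o_P(1),\qquad g\sim\mathcal N(0,I/n).$$

The remainder changes only $o_P(n)$ signs, because $\sqrt n\,g_j$ has a bounded density. Since $R/(1-R)=\xi^2$, the law of large numbers gives part (b).

Suppose that $\kappa c^2\le1$, so that $Px=o_P(1)$. By the Marchenko–Pastur law, $\lambda_1(\widehat S)-\lambda_{\lfloor\delta n\rfloor}(\widehat S)$ stays away from zero for each $\delta\in(0,1)$. So, for some $m=o(n)$, the vector $x$ is within $o_P(1)$ of the span of the $m$ leading eigenvectors.

It is then within $o_P(1)$ of the image of that span under $P'$. This image is uniformly distributed given its dimension. It can therefore be realized inside the range of $P'G$, for an $n\times m$ Gaussian matrix $G$. As $\|P'G-G\|=o_P(1)$, Lemma A7 gives error $1/2-o_P(1)$. $\square$

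## C Proof of Theorem 3

*Part (a).* The labels satisfy (1) with probability tending to one. If $\kappa c^2>1$, the leading left singular vector of $V+E$ satisfies (A11), and Steps 3 and 4 of Appendix B apply.

Suppose that $\kappa c^2<1$. Let

$$Y^\circ=G^\circ+\sqrt{c/n}\;za^\top,$$

where $G^\circ$ and $a$ have independent standard normal entries. By Theorem 1, there is a coupling under which $E=n^{-1/2}QY^\circ-V$ has norm $o_P(1)$. It remains to show that $z$ cannot be estimated from $Y^\circ$. Results of this kind are known for the Gaussian model (Miolane, 2017), and we include a short proof.

Choose $\kappa<\kappa'<\kappa''<c^{-2}$, and extend $Y^\circ$ to $N'=\lceil\kappa'n\rceil$ columns. Condition on $\|a\|^2\le\kappa''n$, and let $(z',a')$ be an independent copy of $(z,a)$. The likelihood ratio with respect to pure noise then has second moment

$$\mathbb E\exp\Big\{\frac cn(z^\top z')(a^\top a')\Big\}\le\mathbb E\exp\Big\{\frac{c^2(a^\top a')^2}{2n}\Big\}\le\frac C{\sqrt{1-c^2\kappa''}}.$$

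By convexity, the excluded event adds at most $\frac c2\,\mathbb E[\|a\|^2;\|a\|^2>\kappa''n]=o(1)$ to the Kullback–Leibler divergence. So the divergence of the $N'$ columns from pure noise is $O(1)$.

Let $M_l$ be the conditional mean of $zz^\top/n$ given the first $l$ columns. The next column has conditional mean zero and covariance $I+cM_l$. By the maximum entropy property of the Gaussian, its conditional divergence from $\mathcal N(0,I)$ is at least

$$\tfrac12\operatorname{tr}\{cM_l-\log(I+cM_l)\}\ge\|M_l\|_F^2/C .$$

The sequence $M_l$ is a martingale, so $\mathbb E\|M_l\|_F^2$ is nondecreasing. The chain rule gives $(N'-N)\,\mathbb E\|M_N\|_F^2=O(1)$. Hence every estimator based on the first $N$ columns satisfies $\mathbb E(\hat z^\top z/n)^2\le\mathbb E\|M_N\|\to0$.

*Part (b).* Project the range of the estimator onto $\mathcal V^\perp$. The resulting subspace has dimension at most two. Given the networks and its dimension, it is uniformly distributed. Thus the range can be realized inside the span of $\mathcal V$ and two further independent $\mathcal N(0,I/n)$ vectors $g''$ and $g'''$.

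Splitting the rows by a line amounts to thresholding a vector in this range. Subtracting a multiple of $e$ only changes the threshold. So, unless the partition is trivial, it thresholds a unit vector in the range of

$$[V,w_1,\dots,w_N,Qg'',Qg'''].$$

By (A2), this matrix is within $o_P(1)$ of a Gaussian matrix with $2N+2=o(n)$ columns, whose singular values are $1+o_P(1)$. Every unit vector in its range is therefore within $o_P(1)$ of the range of that Gaussian matrix. Lemma A7 completes the proof. $\square$
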